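# Global Convergence in Stable Games over Graphs: A Population and Mass Dynamics Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

A resource can be allocated over a network by dividing the network into cliques, running replicator dynamics in each clique, and exchanging mass through the shared nodes. Barreiro-Gomez, Quijano and Ocampo-Martinez proposed such a scheme and stated that, in a stable game, some convergence factor makes its equilibrium asymptotically stable. This paper gives a counterexample to that statement and proves a global theorem for a modified scheme with the same clique structure.

The theorem covers every locally Lipschitz stable game, every connected clique cover, every positive convergence factor and every strictly positive initial state. The states remain positive, the error in the total mass decays exactly exponentially, and the social state converges to a single Nash equilibrium. Equilibria may be non-unique, and shared nodes or whole cliques may become extinct. A vanishing local correction of the fitness is used, which can be omitted in potential games and in strictly stable games. For feasible initial states, the regret is bounded independently of the payoff signal and of the horizon. Convergence rates are obtained under additional assumptions.

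*Key words:* Distributed optimization, evolutionary game theory, stable games, replicator dynamics

## 1 Introduction

Many network controllers distribute a fixed resource among subsystems that communicate only with their neighbors. If the allocation is applied while it is being computed, it should stay non-negative and keep the correct total. It should also recover that total after a disturbance, and it should reach the global solution even when some subsystems end up receiving nothing.

For separable convex costs, these requirements have been studied extensively. In [7], a nonsmooth Laplacian flow keeps the allocation feasible at all times. Arbitrary initial allocations are handled in [8,20]. Feasible iterates are obtained with barrier functions in [19], with convergence to a neighborhood of the optimum, and under a rank condition in [13]. For games, the passivity-based dynamics in [12] enforce the coupling constraints asymptotically. In [15], feasibility at all times is obtained when the constraint matrix has full row rank, whereas the $N+1$ constraints of a simplex in $\mathbb R^N$ are linearly dependent.

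Population dynamics [17] are a natural alternative, since they leave the simplex invariant. In [4], they are restricted to a graph, and stability is proved for interior equilibria. Potential games with capacity and migration constraints are treated in [14], and a replicator equation that tolerates infeasible initial states is given in [16]. Without a communication graph, higher-order and anticipatory dynamics are analyzed in [1,2,9,11]. A graph adds a specific difficulty: mass may have to cross strategies that have low fitness and are disappearing.

The starting point of this paper is the scheme of Barreiro-Gomez, Quijano and Ocampo-Martinez [5], in which each clique is a population with a time-varying mass. Theorem 1 of [5] states that some convergence factor $\beta$ makes the equilibrium asymptotically stable. Its standing assumptions are that the game is stable, that it has a potential, and that the strategies shared by several cliques do not become extinct. We show that the statement can fail for every $\beta$ (Proposition 1), so the dynamics must be changed.

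The main contribution is a global version of that theorem for modified population and mass dynamics (Theorem 1). It holds for every $\beta>0$, every strictly positive initial state and every connected clique cover. The game only has to be locally Lipschitz and stable on the simplex; neither a potential, nor uniqueness, nor the absence of extinction is assumed. The main modification is that a shared node compares the *logarithms* of its shares in the different populations. These logarithms keep transmitting fitness differences while the shares themselves vanish. Games that are neither potential nor strictly stable also use a vanishing correction of the fitness. To the best of our knowledge, no earlier distributed dynamics combine invariance and exponential attractivity of the simplex with convergence to a Nash equilibrium in all these games, on every connected graph.

Several ingredients are known. Relative entropy is the classical Lyapunov function of the replicator dynamics [17], and it gives their constant regret [18], which is a passivity property [2]. Laplacian integral feedback is used in [8,20]. The fitness correction is a running-average variant of the damping filter in [9]. The new tool is a storage function that combines these ingredients while the actual allocation obeys an exact mass balance (Lemma 3).

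Section 2 fixes the setting. Section 3 gives the counterexample and the new dynamics, and Section 4 proves the main theorem. Section 5 treats disturbances and changes in the graph, Section 6 gives convergence rates, and Section 7 discusses the scope of the results.

### Notation

Sub-indices label nodes and super-indices label populations. Vectors and matrices are bold. The vector of ones is $\mathbf 1$, and $\|\cdot\|$ is the Euclidean norm. Logarithms and inequalities of vectors are understood entrywise. For $\mathbf a\ge\mathbf 0$ and $\mathbf b>\mathbf 0$ with the same total mass $m$, we write $\mathrm{KL}(\mathbf a,\mathbf b)=\sum_k a_k\ln(a_k/b_k)$, where $0\ln 0=0$. Pinsker's inequality states that $\mathrm{KL}(\mathbf a,\mathbf b)\ge\|\mathbf a-\mathbf b\|_1^2/(2m)$. The letters $C$ and $c$ denote positive constants that may change from line to line. They may depend on the data and on the initial state, but not on time.

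## 2 Preliminaries

The society is a connected undirected graph $\mathcal G=(\mathcal V,\mathcal E)$, whose nodes $\mathcal V=\{1,\dots,N\}$ are the strategies. The populations $p\in\mathcal P=\{1,\dots,M\}$, with $M\ge2$, are cliques with node sets $\mathcal V^p$. Let $\mathcal P_i=\{p:i\in\mathcal V^p\}$ and $G(i)=|\mathcal P_i|$. The intersection nodes form the set $\mathcal I=\{i:G(i)>1\}$, and $\mathcal I^p=\mathcal I\cap\mathcal V^p$.

For a social mass $m>0$, let $\Delta=\{\mathbf x\in\mathbb R^N_+:\mathbf 1^\top\mathbf x=m\}$. A game is a fitness map $\mathbf F:\mathbb R_+^N\to\mathbb R^N$. A state $\mathbf x^*\in\Delta$ is a Nash equilibrium if $(\mathbf w-\mathbf x^*)^\top\mathbf F(\mathbf x^*)\le0$ for all $\mathbf w\in\Delta$. This definition compares all strategies, whether or not they are neighbors.

**Assumption 1** *The cliques cover $\mathcal V$, and the graph on $\mathcal P$ that joins two populations whenever they share a node is connected.*

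Every connected graph with $N\ge3$ has such a cover, for instance its set of edges. Cycles of cliques and large overlaps are allowed.

**Assumption 2** *The map $\mathbf F$ is locally Lipschitz on $\mathbb R^N_+$, and $F_i$ depends only on the states of node $i$ and its neighbors.*

The second part of Assumption 2 serves only to make the dynamics distributed.

**Assumption 3** *The game is stable [10], i.e.,*
$$(\mathbf x-\mathbf y)^\top(\mathbf F(\mathbf x)-\mathbf F(\mathbf y))\le0,\quad\text{for all }\mathbf x,\mathbf y\in\Delta.\tag{1}$$

The game is *strictly stable* if (1) is strict for $\mathbf x\ne\mathbf y$. It is *strongly stable* if the left side of (1) is at most $-c\|\mathbf x-\mathbf y\|^2$. It is a *potential game* if $\mathbf F=\nabla f$ on $\Delta$ for a continuously differentiable $f$. In a stable potential game, $f$ is concave on $\Delta$ and the Nash equilibria are its maximizers. The following lemma is Minty's classical characterization.

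**Lemma 1** *Under Assumptions 2 and 3, Nash equilibria exist. Moreover, $\mathbf x^*\in\Delta$ is a Nash equilibrium if and only if $(\mathbf w-\mathbf x^*)^\top\mathbf F(\mathbf w)\le0$ for all $\mathbf w\in\Delta$.*

**PROOF.** Every continuous game has a Nash equilibrium [17]. Necessity follows from (1). For sufficiency, apply the inequality at $\mathbf x^*+\tau(\mathbf w-\mathbf x^*)$, divide by $\tau$, and let $\tau\downarrow0$. ■

## 3 Population and mass dynamics

### 3.1 The original dynamics

For a separable game, with $F_i^p=F_i(x_i^p)$, the dynamics in [5] are
$$\dot x_i^p=x_i^p\Big(F_i^p-\frac1{m^p}\sum_{j\in\mathcal V^p}x_j^pF_j^p-\beta\Big(\frac1{m^p}\sum_{j\in\mathcal V^p}x_j^p-1\Big)\Big),\tag{2a}$$
$$\dot m_i^p=m_i^p\Big(x_i-x_i^p-\beta\Big(\frac{\sum_{q\in\mathcal P_i}m_i^q/|\mathcal I^q|}{\kappa_i+(G(i)-1)x_i}-1\Big)\Big).\tag{2b}$$
In this subsection only, $x_i$ is the mean of the copies $x_i^p$ over $p\in\mathcal P_i$, and $m^p$ is the mean of $m_i^p$ over $i\in\mathcal I^p$. The constants $\kappa_i\ge0$, $i\in\mathcal I$, add up to $m$.

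**Proposition 1** *On the path with three nodes, there is a strongly stable game with a separable quadratic potential and an interior Nash equilibrium such that the corresponding equilibrium of (2) is unstable for every $\beta>0$.*

**PROOF.** Take $\mathcal V^1=\{1,2\}$, $\mathcal V^2=\{2,3\}$, $m=\kappa_2=3$, and
$$F_1=-\gamma_1(x_1-1),\qquad F_2=998(x_2-1),\qquad F_3=-\gamma_2(x_3-1),$$
where $\gamma_1=999$ and $\gamma_2=998+A$. If $\mathbf 1^\top\mathbf h=0$, then $\mathbf h^\top D\mathbf F\,\mathbf h=-(h_1^2-1996h_1h_3+Ah_3^2)$. Hence, the game is strongly stable for $A>998^2$. Its Nash equilibrium $\mathbf 1$ corresponds to $x_i^p=1$ and $m^p=2$.

Let $\xi_p$, $\eta_p$ and $\mu_p$ be the deviations of $x_2^p$, $\sum_jx_j^p$ and $m^p$. The linearization of (2) is
$$\dot\eta_p=\beta(\mu_p-\eta_p),\qquad 2\dot\xi_p-\dot\eta_p=\gamma_p\eta_p-(\gamma_p-998)\xi_p,$$
$$\dot\mu_1-\dot\mu_2=-2(\xi_1-\xi_2),\qquad \dot\mu_1+\dot\mu_2=-\beta(\mu_1+\mu_2)+\tfrac\beta2(\xi_1+\xi_2).$$
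Put $n_p=\zeta+\gamma_p$ and $d_p=2\zeta+\gamma_p-998$. Eliminating $\eta_p$ and $\xi_p$ shows that four times the characteristic polynomial is
$$\sum_{j=0}^6c_j\zeta^j=\zeta(\zeta+\beta)^3d_1d_2+\beta(\zeta+\beta)\big((1-\tfrac\beta4)\zeta+\beta\big)(n_1d_2+n_2d_1)-\beta^3n_1n_2.$$
This expression is affine in $A$, and the coefficient of $A$ is
$$\zeta(\zeta+\beta)^3(2\zeta+1)+\beta(\zeta+\beta)\big((1-\tfrac\beta4)\zeta+\beta\big)(3\zeta+1000)-\beta^3(\zeta+999).$$
Define $(k_1,\dots,k_5)=A^{-1}(c_1/\beta^2,\,c_2/\beta,\,c_3/\beta,\,c_4,\,c_5)$. These are polynomials in $\beta$, and $k_1$ is affine. As $A\to\infty$, they converge coefficientwise to
$$2000-247\beta,\qquad 1000-241\beta+\tfrac54\beta^2,\qquad 6+\tfrac{21}4\beta,\qquad 1+6\beta,\qquad 2.$$

A real polynomial with positive leading coefficient and all roots in the open left half-plane has a totally non-negative Hurwitz matrix [3]. By continuity, the same holds for the closed half-plane. Thus, if no root has positive real part, then
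$$k_1\ge0,\qquad k_2\ge0,\qquad k_2k_5\le k_3k_4,\qquad k_1k_4\le k_2k_3.$$
The limiting polynomials violate one of these conditions for each $\beta$:

- on $[0,3]$, $k_2k_5\ge554$ and $k_3k_4<414$;
- on $[3,5]$, $k_1k_4\ge14535$ and $k_2k_3<9300$;
- on $[5,9]$, $k_2<-173$;
- on $[9,\infty)$, $k_1\le-223$.

The convergence is uniform on $[0,9]$, and $k_1$ is affine with negative limiting slope. Therefore, one sufficiently large $A$ gives an eigenvalue with positive real part for all $\beta>0$. ■

**Remark 1** *The example satisfies Assumptions 1–4 of [5]. Its potential is concave on $\Delta$, as required there, although not on the whole orthant. Concavity on the orthant does not remove a second obstruction. On the path with four nodes, suppose by symmetry that $\kappa_2\le m/2$. The equilibria considered in [5] satisfy $x_1+x_2=m_2^1\le m_2^1+m_2^2/2=\kappa_2+x_2$. Hence, they cannot represent any optimum with $x_1>m/2$.* ◇

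### 3.2 Population dynamics

From now on, $x_i^p>0$ is the share of strategy $i$ that belongs to population $p\in\mathcal P_i$, and $\mathbf X=(x_i^p)$ collects all the shares. Each node has a payoff $\pi_i$, specified in Section 3.4. The social state, the population sizes and the average payoffs are
$$x_i=\sum_{p\in\mathcal P_i}x_i^p,\qquad s^p=\sum_{i\in\mathcal V^p}x_i^p,\qquad \bar\pi^p=\frac1{s^p}\sum_{i\in\mathcal V^p}x_i^p\pi_i.\tag{3}$$
The shares of a node are not required to agree. Each population follows a replicator equation with a common correction,
$$\dot x_i^p=x_i^p(\pi_i-\bar\pi^p-\phi^p),\qquad \phi^p=\frac{\beta(s^p-m^p)-u^p}{s^p},\tag{4}$$
where $\beta>0$ is the convergence factor. The assigned mass $m^p$ and the migration term $u^p$ are supplied by the intersection nodes.

### 3.3 Mass dynamics

Fix any real numbers $\kappa_i$, $i\in\mathcal I$, that add up to $m$. For example, one node may hold $m$ and the others zero. Set $m^p=\sum_{i\in\mathcal I^p}m_i^p$ and $u^p=\sum_{i\in\mathcal I^p}u_i^p$, where
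$$m_i^p=\frac1{G(i)}\Big(\kappa_i+\sum_{q\in\mathcal P_i}\ln\frac{x_i^q}{x_i^p}\Big),\qquad u_i^p=\frac1{G(i)}\sum_{q\in\mathcal P_i}(\bar\pi^p-\bar\pi^q).\tag{5}$$
The assigned masses are set-points and may be negative during a transient. They are read from the shares, so they need no memory and no initialization.

Let $\ell_{pq}=\sum_{i\in\mathcal V^p\cap\mathcal V^q}1/G(i)$, and define the Laplacian $(\mathbf L\mathbf b)^p=\sum_q\ell_{pq}(b^p-b^q)$. By Assumption 1, $\mathbf L$ is symmetric and positive semi-definite, and its kernel is spanned by $\mathbf 1$. Denote its pseudo-inverse by $\mathbf L^\dagger$ and its smallest positive eigenvalue by $\lambda_2$. The vector $\mathbf m=(m^p)$ satisfies $\mathbf 1^\top\mathbf m=m$, because the logarithms in (5) cancel in the sum.

Summing (4) over $i$ gives $\phi^p=-\dot s^p/s^p$. Moreover, $\frac{d}{dt}\ln(x_i^q/x_i^p)=(\bar\pi^p+\phi^p)-(\bar\pi^q+\phi^q)$. Consequently, the sizes and the assigned masses obey
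$$\dot{\mathbf s}=\mathbf L\bar{\boldsymbol\pi}+\beta(\mathbf m-\mathbf s),\qquad \dot{\mathbf m}=\mathbf L\Big(\bar{\boldsymbol\pi}-\frac{d}{dt}\ln\mathbf s\Big).\tag{6}$$
The coupling matrix $\mathbf L$ is constant. It does not weaken when an intersection node becomes small.

### 3.4 Payoffs

For a gain $\alpha\ge0$, the loop is closed by
$$\boldsymbol\pi=\mathbf F(\mathbf x)-\alpha\frac{\mathbf x-\mathbf v}{1+t},\qquad \dot{\mathbf v}=\frac{\mathbf x-\mathbf v}{1+t},\qquad\mathbf v(0)\in\mathbb R^N_+.\tag{7}$$
Thus, $(1+t)\mathbf v(t)=\mathbf v(0)+\int_0^t\mathbf x\,d\tau$, and $v_i$ is a running average of $x_i$. When $\alpha=0$, the variable $\mathbf v$ is dropped and the system is autonomous.

The vector field is evaluated with three exchanges between neighbors: first $x_j$, then $(x_j^p,\pi_j)$, and finally $(m_j^p,u_j^p)$. No implicit equation has to be solved.

## 4 Stability analysis

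We first relate the equilibria of the distributed system to those of the social game.

**Proposition 2** *Under Assumption 1, a state $\mathbf X>\mathbf 0$, together with $\mathbf v=\mathbf x$, is an equilibrium of (4), (5), (7) if and only if $\mathbf x$ is a Nash equilibrium and $\mathbf s=\mathbf m$.*

**PROOF.** At an equilibrium, $\phi^p=-\dot s^p/s^p=0$, so the fitness is constant on each clique. By Assumption 1, it is constant on $\mathcal V$. Then (6) gives $\mathbf s=\mathbf m$, and hence $\mathbf x\in\Delta$ is a Nash equilibrium. Conversely, all fitness values agree at a positive Nash equilibrium. Hence $u^p=0$, and $\mathbf s=\mathbf m$ gives $\phi^p=0$. ■

The next two lemmas hold for arbitrary payoffs. They concern a positive solution of (4), (5), under Assumption 1, on a finite or infinite interval $[0,T_*)$. The mass error is denoted by $\epsilon=\mathbf 1^\top\mathbf x-m$.

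**Lemma 2** *If $\boldsymbol\pi$ is continuous, then*
$$\epsilon(t)=e^{-\beta t}\epsilon(0).\tag{8}$$
*If $\boldsymbol\pi$ is also bounded, then $\|\ln\mathbf X\|+\|\mathbf m\|+\|\dot{\mathbf X}\|\le C(1+t)$ on $[0,T_*)$.*

**PROOF.** Multiplying the first equation in (6) by $\mathbf 1^\top$ gives (8). In particular, $\mathbf X$ is bounded. Integrating the second equation in (6) and substituting into the first gives
$$\dot{\mathbf s}=\mathbf g(t)-\beta\mathbf L\ln\mathbf s,\qquad\text{where }\|\mathbf g(t)\|_1\le C_0(1+t).$$
Fix $T<T_*$, and set
$$\theta=\tfrac12\min\{m,\ \min_ps^p(0)\},\qquad K=1+\exp\big(1+MC_0(1+T)/\beta\big).$$
We claim that, on $[0,T]$,
$$s(\mathcal A):=\sum_{p\in\mathcal A}s^p>\theta K^{|\mathcal A|-M},\quad\text{for all non-empty }\mathcal A\subseteq\mathcal P.$$
These inequalities hold at $t=0$, and the one for $\mathcal A=\mathcal P$ always holds by (8).

Suppose that there is a first time at which equality holds for some $\mathcal A\ne\mathcal P$. At that time, $\frac{d}{dt}s(\mathcal A)\le0$. Also, $s(\mathcal A\cup\{q\})\ge Ks(\mathcal A)$ for every $q\notin\mathcal A$, so $s^q\ge(K-1)s^p$ for all $p\in\mathcal A$ and $q\notin\mathcal A$. At least one such pair has $\ell_{pq}\ge1/M$. Therefore,
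$$\frac{d}{dt}s(\mathcal A)\ge-C_0(1+T)+\beta\sum_{p\in\mathcal A,\,q\notin\mathcal A}\ell_{pq}\ln\frac{s^q}{s^p}\ge-C_0(1+T)+\frac\beta M\ln(K-1)>0,$$
which is a contradiction.

Taking singletons in the claim gives $\|\ln\mathbf s(T)\|\le C(1+T)$. Since $\frac{d}{dt}\ln(x_i^p/s^p)=\pi_i-\bar\pi^p$ is bounded, the same estimate holds for $\ln\mathbf X$. By (6), it holds for $\mathbf m$ and $\dot{\mathbf s}$. It then holds for $\dot{\mathbf X}$, because
$$\dot x_i^p=x_i^p(\pi_i-\bar\pi^p)+(x_i^p/s^p)\,\dot s^p.\tag{9}$$
■

The storage function is built from auxiliary quantities that the nodes never compute. Let $\tilde{\mathbf x}=m\mathbf x/(m+\epsilon)\in\Delta$ and $\tilde{\mathbf s}=m\mathbf s/(m+\epsilon)$, and define
$$\mathbf z=\mathbf L^\dagger(\mathbf s-\mathbf m),\qquad \hat s^p=\frac{m\,s^pe^{-z^p}}{\sum_qs^qe^{-z^q}},\qquad \hat x_i^p=\hat s^p\,\frac{x_i^p}{s^p}.$$
The arrays $\tilde{\mathbf s}$, $\hat{\mathbf s}$ and $\hat{\mathbf X}$ have total mass $m$. Moreover, $\mathbf 1^\top\mathbf z=0$, and $\ln\tilde{\mathbf s}-\ln\hat{\mathbf s}-\mathbf z$ is a multiple of $\mathbf 1$. Hence,
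$$H:=\mathrm{KL}(\tilde{\mathbf s},\hat{\mathbf s})\ \le\ J:=\mathrm{KL}(\tilde{\mathbf s},\hat{\mathbf s})+\mathrm{KL}(\hat{\mathbf s},\tilde{\mathbf s})=(\tilde{\mathbf s}-\hat{\mathbf s})^\top\mathbf z.\tag{10}$$

A *lift* of $\mathbf w\in\Delta$ is an array $\mathbf W=(w_i^p)\ge\mathbf 0$ such that $\sum_{p\in\mathcal P_i}w_i^p=w_i$. With $\sigma^p=\sum_{i\in\mathcal V^p}w_i^p$, define
$$V_{\mathbf W}=\tfrac12(\mathbf s-\boldsymbol\sigma)^\top\mathbf L^\dagger(\mathbf s-\boldsymbol\sigma)+\mathrm{KL}(\mathbf W,\hat{\mathbf X})\ \ge 0.\tag{11}$$
The quadratic term and $\epsilon=\mathbf 1^\top(\mathbf s-\boldsymbol\sigma)$ together control $\mathbf s-\boldsymbol\sigma$. Furthermore,
$$\|\mathbf X-\hat{\mathbf X}\|_1=\|\mathbf s-\hat{\mathbf s}\|_1\le\|\mathbf s-\boldsymbol\sigma\|_1+\|\hat{\mathbf X}-\mathbf W\|_1.$$
Pinsker's inequality then gives, at every positive state,
$$\|\mathbf X-\mathbf W\|\le C\big(\sqrt{V_{\mathbf W}}+|\epsilon|\big).\tag{12}$$

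Finally, $\delta(t)$ denotes a function of the form $C|\epsilon(0)|(1+t)^2e^{-\beta t}$, with $C$ independent of $\mathbf W$. It is integrable, and it is zero if $\mathbf x(0)\in\Delta$.

**Lemma 3** *Let $\boldsymbol\pi$ be continuous and bounded. For every $\mathbf w\in\Delta$ and every lift $\mathbf W$,*
$$\dot V_{\mathbf W}=(\mathbf x-\mathbf w)^\top\boldsymbol\pi-\beta J-\epsilon r,\qquad r=\frac{\mathbf 1^\top\bar{\boldsymbol\pi}}M+\frac\beta m\tilde{\mathbf s}^\top\mathbf z,\tag{13}$$
*and $|\epsilon r|\le\delta(t)$. In addition,*
$$\beta\dot H\le\dot{\mathbf x}^\top\boldsymbol\pi+\delta(t).\tag{14}$$

**PROOF.** Since $\mathbf s-\mathbf m=\mathbf L\mathbf z+(\epsilon/M)\mathbf 1$, the equations in (6) give
$$\dot{\mathbf s}=\mathbf L(\bar{\boldsymbol\pi}-\beta\mathbf z)-\frac{\beta\epsilon}M\mathbf 1,\qquad \dot{\mathbf z}=-\beta\mathbf z+\mathbf L^\dagger\mathbf L\frac{d}{dt}\ln\mathbf s.\tag{15}$$
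The matrix $\mathbf L^\dagger\mathbf L$ is the orthogonal projection onto $\mathbf 1^\perp$. Thus, $\frac{d}{dt}(\ln\mathbf s-\mathbf z)$ equals $\beta\mathbf z$ plus a multiple of $\mathbf 1$. The normalization of $\hat{\mathbf s}$ cancels that multiple, and we obtain
$$\frac{d}{dt}\ln\hat s^p=\beta\Big(z^p-\frac{\hat{\mathbf s}^\top\mathbf z}m\Big),\qquad \frac{d}{dt}\ln\hat x_i^p=\pi_i-\bar\pi^p+\frac{d}{dt}\ln\hat s^p.\tag{16}$$
Consequently,
$$\frac{d}{dt}\mathrm{KL}(\mathbf W,\hat{\mathbf X})=-\mathbf w^\top\boldsymbol\pi+\boldsymbol\sigma^\top\bar{\boldsymbol\pi}+\beta(\hat{\mathbf s}-\boldsymbol\sigma)^\top\mathbf z.$$
By (15) and $\mathbf 1^\top\mathbf z=0$, the derivative of the quadratic term in (11) is
$$(\mathbf s-\boldsymbol\sigma)^\top(\bar{\boldsymbol\pi}-\beta\mathbf z)-\frac\epsilon M\mathbf 1^\top\bar{\boldsymbol\pi}.$$
Add the two expressions, and use $\mathbf s^\top\bar{\boldsymbol\pi}=\mathbf x^\top\boldsymbol\pi$, $\mathbf s=(1+\epsilon/m)\tilde{\mathbf s}$ and (10). This proves (13). Lemma 2 gives $\|\mathbf z\|\le C(1+t)$, so $|\epsilon r|\le\delta(t)$.

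For (14), equations (10) and (16) give $\dot H=\dot{\tilde{\mathbf s}}^\top\mathbf z-\beta J$. By Lemma 2, $\|\dot{\tilde{\mathbf s}}-\dot{\mathbf s}\|\le C|\epsilon|(1+t)$. Hence, $\dot H\le\dot{\mathbf s}^\top\mathbf z+\delta(t)$. On the other hand, (9) and (15) give
$$\begin{aligned}\dot{\mathbf x}^\top\boldsymbol\pi&=\sum_{p}\sum_{i\in\mathcal V^p}x_i^p(\pi_i-\bar\pi^p)^2+\dot{\mathbf s}^\top\bar{\boldsymbol\pi}\\&\ge\beta\dot{\mathbf s}^\top\mathbf z+(\bar{\boldsymbol\pi}-\beta\mathbf z)^\top\mathbf L(\bar{\boldsymbol\pi}-\beta\mathbf z)-\frac{\beta\epsilon}M\mathbf 1^\top\bar{\boldsymbol\pi}\ \ge\ \beta\dot{\mathbf s}^\top\mathbf z-\delta(t).\end{aligned}$$
The two estimates imply (14). ■

The main result can now be stated.

**Theorem 1** *Let Assumptions 1–3 hold and let $\beta>0$. Suppose that $\alpha>0$, or that $\alpha=0$ and $\mathbf F$ is a potential game or a strictly stable game. Then, for every $\mathbf X(0)>\mathbf 0$, the system (4), (5), (7) has the following properties.*

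*i) The solution exists and is positive for all $t\ge0$, and*
$$\mathbf 1^\top\mathbf x(t)-m=e^{-\beta t}\big(\mathbf 1^\top\mathbf x(0)-m\big).$$
*In particular, if $\mathbf x(0)\in\Delta$, then $\mathbf x(t)\in\Delta$ for all $t$.*

*ii) The state $\mathbf X(t)$ converges, and $\mathbf x(t)$ converges to a Nash equilibrium of $\mathbf F$.*

*iii) Every positive equilibrium of the system is Lyapunov stable. If $\mathbf F$ has a positive Nash equilibrium, then the limit of $\mathbf X(t)$ is a positive equilibrium of the system.*

**PROOF.** On the maximal interval of existence, (8) shows that $\mathbf x$ is bounded. Hence, so are $\mathbf v$ and $\boldsymbol\pi$. By Lemma 2, $\mathbf X$ stays in a compact subset of the open orthant on bounded time intervals. This proves i). The rest of the proof has five steps.

*Step 1: dissipation.* For $\mathbf w\in\Delta$ and a lift $\mathbf W$, let
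$$U_{\mathbf W}=V_{\mathbf W}+\frac\alpha2\|\mathbf v-\mathbf w\|^2,\qquad Q=\beta J+\alpha\frac{\|\mathbf x-\mathbf v\|^2}{1+t}.$$
Substituting $\boldsymbol\pi=\mathbf F(\mathbf x)-\alpha\dot{\mathbf v}$ into (13) gives
$$\dot U_{\mathbf W}=(\mathbf x-\mathbf w)^\top\mathbf F(\mathbf x)-Q-\epsilon r\ \le\ (\tilde{\mathbf x}-\mathbf w)^\top\mathbf F(\tilde{\mathbf x})-Q+\delta(t).\tag{17}$$
The inequality uses $\|\mathbf x-\tilde{\mathbf x}\|_1=|\epsilon|$ and the local Lipschitz property. If $\mathbf w$ is a Nash equilibrium, then $(\mathbf w-\tilde{\mathbf x})^\top\mathbf F(\tilde{\mathbf x})\ge0$ by Lemma 1. Therefore, for every lift of every Nash equilibrium,
$$U_{\mathbf W}(t)+\int_t^\infty\delta\,d\tau\ \text{ is non-increasing},\qquad \int_0^\infty\big[(\mathbf w-\tilde{\mathbf x})^\top\mathbf F(\tilde{\mathbf x})+Q\big]dt<\infty.\tag{18}$$

*Step 2: a Nash cluster point when $\alpha>0$.* Fix any $\mathbf w\in\Delta$. By (1) and (17), the integral $\int_0^t(\mathbf w-\tilde{\mathbf x})^\top\mathbf F(\mathbf w)\,d\tau$ is bounded above in $t$. The difference $\mathbf x-\tilde{\mathbf x}$ is integrable, and
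$$(1+t)(\mathbf w-\mathbf v(t))=\mathbf w-\mathbf v(0)+\int_0^t(\mathbf w-\mathbf x)\,d\tau.$$
Thus, $\limsup_{t\to\infty}(\mathbf w-\mathbf v(t))^\top\mathbf F(\mathbf w)\le0$. Also, $\mathbf v\ge\mathbf 0$ and $\mathbf 1^\top\mathbf v\to m$. By Lemma 1, every cluster point of $\mathbf v$ is a Nash equilibrium.

Since $Q$ is integrable, there are times $t_k\to\infty$ such that $(1+t_k)Q(t_k)\to0$. Along them, $J\to0$ and $\mathbf x-\mathbf v\to\mathbf 0$. After passing to a subsequence, $\mathbf X(t_k)$ converges to a lift $\mathbf W^*$ of a Nash equilibrium $\mathbf w^*$, and $\mathbf v(t_k)\to\mathbf w^*$.

*Step 3: a Nash cluster point when $\alpha=0$.* Fix a Nash equilibrium $\mathbf w$. Choose $t_k\to\infty$ along which the integrand in (18) tends to zero and $\mathbf X(t_k)$ converges. The limit is a lift $\mathbf W^*$ of some $\mathbf w^*\in\Delta$. Then $J(t_k)\to0$ and $(\mathbf w-\mathbf w^*)^\top\mathbf F(\mathbf w^*)=0$.

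In a potential game, concavity gives $f(\mathbf w)\le f(\mathbf w^*)$. In a strictly stable game, the inequality $(\mathbf w-\mathbf w^*)^\top(\mathbf F(\mathbf w)-\mathbf F(\mathbf w^*))\ge0$ forces $\mathbf w^*=\mathbf w$. In both cases, $\mathbf w^*$ is a Nash equilibrium.

*Step 4: convergence.* Since $J(t_k)\to0$ and $\epsilon\to0$, Pinsker's inequality gives $\|\mathbf X-\hat{\mathbf X}\|_1=\|\mathbf s-\hat{\mathbf s}\|_1\to0$ along $t_k$. Hence, $\hat{\mathbf X}(t_k)\to\mathbf W^*$. Zero entries of $\mathbf W^*$ do not contribute to $\mathrm{KL}(\mathbf W^*,\hat{\mathbf X})$, so $U_{\mathbf W^*}(t_k)\to0$. By (18), $U_{\mathbf W^*}(t)\to0$. Then (12) gives $\mathbf X(t)\to\mathbf W^*$, which proves ii).

*Step 5: stability.* Let $\mathbf W$ be a positive equilibrium of the system. By Proposition 2, it lifts a Nash equilibrium, and $\mathbf z=\mathbf 0$ and $U_{\mathbf W}=0$ there. In a neighborhood of the equilibrium, $r$ is bounded uniformly in time. The equality in (17) and Lemma 1 then give $\dot U_{\mathbf W}\le C_1|\epsilon|$ in that neighborhood, with $C_1>0$ independent of the trajectory. By (8), $U_{\mathbf W}+C_1|\epsilon|/\beta$ is non-increasing there. This function is continuous, does not depend explicitly on time, and is positive definite by (12). Lyapunov stability follows.

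Finally, suppose that a positive Nash equilibrium exists, and take a positive lift $\mathbf W'$ of it. By (18), $\mathrm{KL}(\mathbf W',\hat{\mathbf X})$ is bounded, so the entries of $\hat{\mathbf X}$ are bounded away from zero. Since $U_{\mathbf W^*}\to0$, we have $\hat{\mathbf X}\to\mathbf W^*$, and hence $\mathbf W^*>\mathbf 0$. By continuity, $J=0$ and $\epsilon=0$ at $\mathbf W^*$. Thus, $\mathbf z=\mathbf 0$ and $\mathbf s=\mathbf m$ there, and Proposition 2 completes the proof. ■

**Remark 2** *For general stable games, no choice of mass dynamics can replace the correction in (7). Suppose that nodes $1,2,3$ all belong to one population and to no other. Let $F_1=x_2-x_3$, $F_2=x_3-x_1$, $F_3=x_1-x_2$, and $F_i=-1$ otherwise. This game is stable, and its only Nash equilibrium has $x_1=x_2=x_3=m/3$. If $\alpha=0$, then $x_1x_2x_3/(x_1+x_2+x_3)^3$ is constant under (4), whatever $\phi^p$ is. Convergence to the equilibrium therefore fails unless these three states are initially equal.* ◇

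**Example 4.1** Consider the path with four nodes, with its edges as populations, and the constant fitness $\mathbf F=[1\ \ 0\ \ 0\ \ 2]^\top$. The only Nash equilibrium is $[0\ \ 0\ \ 0\ \ m]^\top$. If agents move only toward fitter neighbors, as in the distributed replicator and Smith dynamics of [4], then $\dot x_1\ge0$. Such dynamics cannot approach the equilibrium from any positive state. By Theorem 1, the proposed dynamics converge to it, although both intersection nodes and the whole middle population vanish in the limit. □

## 5 Performance against disturbances and changes in the graph

The centralized replicator dynamics have bounded regret against arbitrary payoffs [18]. The distributed system retains this property. For $\mathbf x(0)\in\Delta$, define
$$R=\frac{m^2+\sqrt2\,m\,\|\mathbf s(0)-\mathbf m(0)\|}{\lambda_2}+m\ln\frac m{\min_{i,p}x_i^p(0)}.\tag{19}$$
This constant does not depend on the payoffs or on $\beta$.

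**Theorem 2** *Let Assumption 1 hold, and let $\mathbf X(0)>\mathbf 0$ with $\mathbf x(0)\in\Delta$. For every continuous payoff signal $\boldsymbol\pi:[0,\infty)\to\mathbb R^N$, the solution of (4), (5) exists for all time, satisfies $\mathbf x(t)\in\Delta$, and*
$$\int_0^T(\mathbf w-\mathbf x)^\top\boldsymbol\pi\,dt\le R,\quad\text{for all }T\ge0\text{ and }\mathbf w\in\Delta.$$

**PROOF.** The signal is bounded on bounded intervals, so Lemmas 2 and 3 apply there with $\epsilon=0$. They give existence and feasibility, and they bound the integral by $V_{\mathbf W}(0)$. It remains to show that $V_{\mathbf W}(0)\le R$.

Since $\|\mathbf s-\boldsymbol\sigma\|^2\le2m^2$, the quadratic term in (11) is at most $m^2/\lambda_2$. Let $\omega=\max_pz^p-\min_pz^p$, so that $\omega\le\sqrt2\,\|\mathbf s-\mathbf m\|/\lambda_2$. Then $\hat x_i^p\ge e^{-\omega}x_i^p$, and hence $\mathrm{KL}(\mathbf W,\hat{\mathbf X})\le m\omega+m\ln(m/\min_{i,p}x_i^p)$. Evaluating at $t=0$ gives (19). ■

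**Remark 3** *Suppose that a bounded continuous disturbance $\mathbf d(t)$ is added to the payoffs in (7). Part i) of Theorem 1 is unchanged. If $\mathbf d$ is also absolutely integrable, then part ii) still holds, since the additional term $(\mathbf x-\mathbf w)^\top\mathbf d$ in (17) can be absorbed into an integrable error.*

*The proof of Theorem 1 also applies from any starting time. Convergence therefore survives finitely many state jumps and changes of nodes, edges or cliques. It suffices that each change leaves the shares positive and preserves the hypotheses of the theorem and the condition $\sum_{i\in\mathcal I}\kappa_i=m$. No gain has to be retuned.* ◇

## 6 Optimization problems and convergence rates

In a stable potential game, the dynamics solve the problem of maximizing $f$ over $\Delta$. Let $f^*$ be the optimal value. The energy used below is a potential gap plus divergences from auxiliary states, a construction that also appears in [11] for a single population.

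**Theorem 3** *Let Assumptions 1–3 hold, and consider (4), (5), (7) with $\beta>0$ and $\mathbf X(0)>\mathbf 0$.*

*i) If $\mathbf F$ is a potential game and $\alpha\ge0$, then $f^*-f(\tilde{\mathbf x}(t))=o(1/t)$. If also $\mathbf v(0)=\mathbf x(0)\in\Delta$, then*
$$f^*-f(\mathbf x(t))\le\frac{R+\alpha m^2}t,\quad\text{for all }t>0.$$

*ii) If $\alpha=0$ and $\mathbf F$ is strongly stable with a positive Nash equilibrium, then $\mathbf X(t)$ converges exponentially, with constants that may depend on $\mathbf X(0)$.*

**PROOF.** i) Define
$$E=f^*-f(\tilde{\mathbf x})+\beta H+\frac{\alpha\|\mathbf x-\mathbf v\|^2}{2(1+t)}\ \ge0.$$
By Lemma 2, $\frac{d}{dt}f(\tilde{\mathbf x})\ge\dot{\mathbf x}^\top\mathbf F(\mathbf x)-\delta(t)$. The derivative of the last term of $E$ is $\alpha\dot{\mathbf x}^\top\dot{\mathbf v}-\frac32\alpha\|\dot{\mathbf v}\|^2$. Together with (14), these facts give $\dot E\le\delta(t)$.

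By concavity and (10), $E$ is bounded by the integrand in (18). Thus, $E+\int_t^\infty\delta\,d\tau$ is non-negative, non-increasing and integrable, and so it is $o(1/t)$. In the feasible case, $\delta=0$, and (17) gives, for a lift $\mathbf W$ of a maximizer,
$$tE(t)\le\int_0^tE\,d\tau\le U_{\mathbf W}(0)\le R+\alpha m^2.$$

ii) By Theorem 1, $\mathbf X(t)$ converges to a positive equilibrium $\mathbf W$, which lifts the Nash equilibrium $\mathbf w$. By (4), every increment of $\ln\mathbf X$ lies in the linear space of arrays of the form $(a_i-b^p)$. Passing to the limit gives
$$\ln x_i^p-\ln w_i^p=a_i-b^p.$$
Choose the representation $(\mathbf a,\mathbf b)$ of least norm. For large $t$, it satisfies $\|(\mathbf a,\mathbf b)\|\le C\|\mathbf X-\mathbf W\|$. Equation (5) and Proposition 2 give $\mathbf m-\boldsymbol\sigma=\mathbf L\mathbf b$. Hence,
$$\sum_{p}\sum_{i\in\mathcal V^p}(x_i^p-w_i^p)\ln\frac{x_i^p}{w_i^p}=(\mathbf x-\mathbf w)^\top\mathbf a-(\mathbf s-\mathbf m)^\top\mathbf b-\mathbf b^\top\mathbf L\mathbf b.\tag{20}$$
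The left side is at least $c\|\mathbf X-\mathbf W\|^2$, so $\|\mathbf X-\mathbf W\|\le C(\|\mathbf x-\mathbf w\|+\|\mathbf s-\mathbf m\|)$.

Near $\mathbf W$, we have $\|\mathbf z\|\le\|\ln\tilde{\mathbf s}-\ln\hat{\mathbf s}\|\le C\sqrt J$. Moreover, $V_{\mathbf W}$ is a smooth function of $\mathbf X$ with minimum value zero at $\mathbf W$. Therefore, for large $t$,
$$V_{\mathbf W}\le C\|\mathbf X-\mathbf W\|^2\le C\big(\|\tilde{\mathbf x}-\mathbf w\|^2+J+\epsilon^2\big).$$
Strong stability and (17) now give $\dot V_{\mathbf W}\le-cV_{\mathbf W}+\delta(t)$. Thus, $V_{\mathbf W}$ decays exponentially, and (12) completes the proof. ■

**Remark 4** *Suppose that the node–clique incidence graph is a tree. Then every array has the form $(a_i-b^p)$, and (20) shows that two positive equilibria with the same social state coincide. If, in addition, the Nash equilibrium is unique and positive, Theorem 1 gives a unique positive equilibrium that is globally asymptotically stable in the open orthant.* ◇

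Without a potential, accuracy is measured by the Nash gap $\Gamma(\mathbf y)=\max_{\mathbf w\in\Delta}(\mathbf w-\mathbf y)^\top\mathbf F(\mathbf y)$. A rate is obtained if the running average is used as the allocation and the fitness is linearized around it. The idea of playing the average of a no-regret method is related to the reduction in [6].

**Corollary 1** *Let Assumptions 1–3 hold, and let $\mathbf F$ have a locally Lipschitz Jacobian. Take $\mathbf X(0)>\mathbf 0$ and $\mathbf v(0)=\mathbf x(0)\in\Delta$, and replace the payoffs in (7) by $\boldsymbol\pi=\mathbf F(\mathbf v)+D\mathbf F(\mathbf v)(\mathbf x-\mathbf v)$. Then $\mathbf v(t)\in\Delta$ and*
$$\Gamma(\mathbf v(t))\le\frac{\Gamma(\mathbf x(0))+R}{1+t},\quad\text{for all }t\ge0.$$

**PROOF.** By (8), both $\mathbf x$ and $\mathbf v$ remain in $\Delta$. The payoffs are therefore bounded, and Lemma 2 gives global existence. Since $\boldsymbol\pi=\frac{d}{dt}\big((1+t)\mathbf F(\mathbf v)\big)$, we have
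$$\frac{d}{dt}\big[(1+t)(\mathbf w-\mathbf v)^\top\mathbf F(\mathbf v)\big]=(\mathbf w-\mathbf x)^\top\boldsymbol\pi+(\mathbf x-\mathbf v)^\top D\mathbf F(\mathbf v)(\mathbf x-\mathbf v).$$
The last term is non-positive by (1). Integrate, apply Theorem 2, and maximize over $\mathbf w\in\Delta$. ■

## 7 Concluding remarks

The stability statement of [5] does not hold for the original dynamics under its stated assumptions. With logarithmic mass assignments, a migration term and a vanishing fitness correction, the same clique architecture converges from every positive state, in every locally Lipschitz stable game and for every positive convergence factor. That factor is exactly the rate at which the mass constraint is restored.

The results concern continuous time and a single mass constraint. The correction with $\alpha>0$ uses a clock, and the equations become stiff when the size of a whole population tends to zero. No optimality is claimed for the rates in Section 6. Discrete-time versions, additional coupling constraints and graphs that never stop changing are not treated here.
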